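# Additive approximation of covering, plant location and median problems on hyperbolic networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A metric space is δ-hyperbolic if it satisfies the four-point condition of trees up to an error 2δ. Given such a space on n points, a demand distribution and a number Λ ≥ 4, a random tree that shortens no distance is constructed in polynomial time. It increases the average distance from the demand to any fixed set of facilities by O(δ log log Λ) in expectation, provided that this average is at most δΛ or that log n ≤ Λ. No such tree achieves a smaller order of error in general. It follows that every median problem solvable on trees, including the p-median problem, can be solved on these spaces with this expected additive error per unit of demand. For the minimum cost covering, minimum cost operating and uncapacitated plant location problems, a greedy algorithm meets the linear programming bound when each client is allowed an extra distance 4δ. Conversely, a network on which the covering bound can always be met with extra distance t is 2t-hyperbolic.

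KEY WORDS & PHRASES: *location theory, Gromov hyperbolicity, approximating trees, p-median problem, minimum cost covering problem, uncapacitated plant location problem*

## 1. INTRODUCTION

Suppose a company must choose depots from which to supply clients on a road network. If each depot has a price and a range, and every client must be reached, it faces the *minimum cost covering problem*. If it may abandon clients at a penalty, it faces the *minimum cost operating problem*. If it pays for transport and ranges are unlimited, the problem is the *uncapacitated plant location problem*. If moreover at most p depots are allowed, it is the *p-median problem*.

On a tree all four are easy. KOLEN [13] showed that the first three have integral linear programming relaxations and are solved by the greedy algorithm of HOFFMAN, KOLEN & SAKAROVITCH [11]. TAMIR [20] solves the fourth by dynamic programming. On arbitrary metrics even close approximation is NP-hard; for the p-median problem the threshold is the factor 1+2/e [16]. This paper asks how much of the tree theory survives on a network that only resembles a tree. Resemblance is measured by the hyperbolicity δ of GROMOV [9]. It is zero for trees, and it is bounded by an absolute constant for chordal graphs and for real hyperbolic spaces of every dimension.

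Gromov approximates any δ-hyperbolic space on n points by a tree with additive error O(δ log n). Applying the random trees of FAKCHAROENPHOL, RAO & TALWAR [6] to a visual metric lowers this to O(δ log log n) in expectation. No guarantee for individual pairs of points can be better (see Section 4). Errors independent of n are known in two kinds of situation.

- CHEPOI & ESTELLON [4] obtain error O(δ) for covering by balls of equal cost and for the p-center problem. EDWARDS, KENNEDY & SANIEE [5] give a faster p-center algorithm. These methods do not treat opening costs or sums of distances.
- KRAUTHGAMER & LEE [14] and PARK & VIGNERON [17] give embeddings and data structures whose bounds depend on a local or ambient dimension.

Related questions are studied by GARTLAND [8], who considers multiplicative error, and by CHATTERJEE & SLOMAN [3], who average over independent pairs of points.

Our main result, Theorem 3.6, is a tree approximation with no dependence on size or dimension. It preserves the quantity that location problems use, namely the average distance from the demand to a *set*. The tree is built without knowing the set. Normalize the total demand to one. For the p-median problem on a δ-hyperbolic space we obtain, in randomized polynomial time, at most p facilities whose expected cost is at most

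$$\mathrm{OPT}+O\big(\delta\log\log\Lambda^*\big),\qquad \Lambda^*=\max\{4,\min\{\mathrm{OPT}/\delta,\ \log n\}\}.$$

This is at most $(1+\varepsilon)\mathrm{OPT}+O(\delta\log\log(1/\varepsilon))$ for all $0<\varepsilon\le 1/4$ at once. An analogous bound holds under any constraints and opening costs that can be handled on trees.

For Kolen's three problems the double logarithm disappears. His algorithm, with a suitable ordering of rows and columns, has additive error 4δ.

Section 2 formulates the problems and Section 3 gives the algorithms. Section 4 gives examples that limit any improvement. The double logarithm is necessary for trees that shorten no distance, and the error 4δ cannot be brought below 3δ unless P = NP. We do not settle whether some other method solves the p-median problem with error O(δ). Section 5 interprets the dual solutions as cost allocations and shows that they characterize hyperbolicity. The main theorem is proved in the Appendix.

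## 2. PROBLEM FORMULATION

Let (V,d) be a metric space on n points, for instance the clients and possible sites of a network. It is *δ-hyperbolic* if, for any four points x, y, z, z′, the two largest of the sums

$$d(x,y)+d(z,z'),\qquad d(x,z)+d(y,z'),\qquad d(x,z')+d(y,z)$$

differ by at most 2δ. The least such δ can be computed in time O(n⁴). If it is zero, V lies isometrically in a tree, so we assume δ > 0. Logarithms are to base 2.

Fix a root o ∈ V. Define the *height* h(x) = d(o,x) and the *product* (x|y) = ½(h(x)+h(y)−d(x,y)). The triangle inequality gives

$$\max\{0,\ h(x)-d(x,y)\}\le (x|y)\le\min\{h(x),h(y)\}.\tag{2.1}$$

Hyperbolicity applied to o, x, y, z gives

$$(x|z)\ge\min\{(x|y),(y|z)\}-\delta.\tag{2.2}$$

Halving a sequence $x_0,\dots,x_k$ repeatedly, we obtain Gromov's chain inequality

$$(x_0|x_k)\ge\min_{1\le i\le k}(x_{i-1}|x_i)-\delta\lceil\log k\rceil.\tag{2.3}$$

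**Covering problems.** Row i consists of a point $v_i$, a radius $r_i\ge0$ and a penalty $\pi_i\in[0,\infty]$. Column j consists of a site $s_j$, a range $\rho_j\ge0$ and a cost $c_j\ge0$. Column j *covers row i with slack t* if

$$d(v_i,s_j)\le r_i+\rho_j+t.$$

When no slack is mentioned, t = 0. Put $a_{ij}=1$ if j covers i, and $a_{ij}=0$ otherwise. We assume that every row with infinite penalty is covered by some column.

For a set O of open columns, let $\mathrm{cost}_t(O)$ be the cost of O plus the penalties of the rows that O does not cover with slack t. The problem is to minimize $\mathrm{cost}_0$. The dual of its linear programming relaxation is

$$\max\sum_i y_i\quad\text{s.t.}\quad\sum_i a_{ij}y_i\le c_j\ \text{ for all } j,\qquad 0\le y_i\le\pi_i\ \text{ for all } i.\tag{2.4}$$

The minimum cost operating problem is the case in which all $r_i=0$. The minimum cost covering problem has, in addition, all $\pi_i=\infty$.

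**Plant location.** Each client x has a nondecreasing transport cost function $f_x$ with $f_x(0)=0$. We minimize $\sum_{j\in O}c_j+\sum_x f_x(d(x,O))$ over nonempty sets O of sites.

We use the reformulation that Kolen [13] credits to Tamir. Give all sites range zero. For client x, list zero and the distances from x to the sites as $0=r_1<\dots<r_q$. Create one row at x for each $r_k$, with penalty $f_x(r_{k+1})-f_x(r_k)$ if k < q and penalty ∞ if k = q. With slack t, the penalties paid at x add up to $f_x(r_k)$, where $r_k$ is the least listed radius that is at least d(x,O)−t. Hence $\mathrm{cost}_0$ is the plant location objective, and

$$\mathrm{cost}_t(O)\ge\sum_{j\in O}c_j+\sum_x f_x\big(\max\{0,d(x,O)-t\}\big).\tag{2.5}$$

**Median problems.** Let w ≥ 0 be a demand on V of total weight one. For nonempty S ⊆ V put

$$D(S)=\sum_x w(x)\,d(x,S).$$

A *median problem* consists of a family $\mathcal F$ of nonempty subsets of V and a function c on $\mathcal F$. It asks for $S\in\mathcal F$ minimizing c(S)+D(S). In the p-median problem, $\mathcal F$ consists of the nonempty sets of at most p permitted sites, and c = 0.

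A tree T with positive edge lengths *dominates* V if its vertex set contains V and $d_T(x,y)\ge d(x,y)$ for all x, y ∈ V. We write $D_T(S)=\sum_x w(x)d_T(x,S)$.

## 3. ALGORITHMS

### 3.1. Covering and plant location

Number the rows so that $\alpha_i=h(v_i)-r_i$ is nonincreasing. Number the columns so that $\beta_j=h(s_j)-\rho_j$ is nonincreasing. The algorithm of [11] is exact when the submatrix $\left[\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right]$ is absent. With our ordering this submatrix may occur, but its zero is never far from being a one.

**LEMMA 3.1.** *Let i′ ≤ i and j ≤ k. If $a_{i'j}=a_{i'k}=a_{ij}=1$, then k covers i with slack 4δ.*

PROOF. Column j covers row i with slack t exactly when $2(v_i|s_j)\ge\alpha_i+\beta_j-t$. In the sequence $v_i,s_j,v_{i'},s_k$, every two consecutive points therefore have product at least $(\alpha_i+\beta_k)/2$. By (2.3), $2(v_i|s_k)\ge\alpha_i+\beta_k-4\delta$. □

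**ALGORITHM 3.2** (the procedure of [11, 13], with the above ordering).

1. Put ĉ = c. For i = 1, 2, …, let $y_i$ be the minimum of $\pi_i$ and all $\hat c_j$ with $a_{ij}=1$. Subtract $y_i$ from each of these $\hat c_j$.
2. Scan the columns with $\hat c_j=0$ from last to first. Open a column unless it covers a row i with $y_i>0$ that is already covered by an open column.

**THEOREM 3.3.** *On a δ-hyperbolic space, Algorithm 3.2 returns a feasible solution y of (2.4) and a set O of columns with*

$$\mathrm{cost}_{4\delta}(O)\le\sum_i y_i\le\min_{O'}\mathrm{cost}_0(O').$$

*Apart from sorting, its running time is linear in the size of the matrix.*

PROOF. The vector y is feasible by construction, and the second inequality is weak duality. The cost of an open column equals the sum of $y_i$ over the rows it covers, and no row with $y_i>0$ is counted twice. It therefore suffices to show that every row i with $y_i<\pi_i$ is covered with slack 4δ.

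For such a row, some column j with $a_{ij}=1$ has $\hat c_j=0$ immediately after $y_i$ is determined. Every row i′ with $a_{i'j}=1$ and $y_{i'}>0$ then satisfies i′ ≤ i. Either j is open, or it shares such a row i′ with an open column k > j. In the latter case Lemma 3.1 applies. □

The three-step path in this proof is familiar from the analysis of JAIN & VAZIRANI [12]. The two orderings are what make its loss additive. Together with (2.5), the theorem gives the following.

**COROLLARY 3.4.** *For the uncapacitated plant location problem on a δ-hyperbolic space, a set O satisfying*

$$\sum_{j\in O}c_j+\sum_x f_x(\max\{0,d(x,O)-4\delta\})\le\mathrm{OPT}$$

*can be found in time O(n³). If $f_x(r)=w(x)r$, its true cost is at most OPT + 4δ.*

### 3.2. Median problems

The relaxation of the p-median problem need not be integral even on a tree, so a different method is required. We build a tree by merging clusters level by level, starting far from the root.

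Where weight grows slowly around a client, a random partition usually keeps the client with its facility. Where weight grows quickly, clusters recruit neighbors at random, so that a cluster with much demand near S probably acquires some point of S. The remaining clients are few, and a system of reserves gives them more influence at later levels.

Fix Λ ≥ 4 and put

$$m=36\lceil\log(4+\Lambda)\rceil,\qquad K=8m+10,\qquad b=\delta\lceil\log(2K+1)\rceil.$$

Let L be the least integer with Lb > max h, and put $t_\ell=(L-\ell)b$ for 0 ≤ ℓ ≤ L. Let $G_\ell$ be the graph on V in which distinct x and y are adjacent if $(x|y)\ge t_\ell$. These graphs increase with ℓ, from an edgeless graph to a complete one.

Let $W_\ell(x)$ be the total demand of x and its neighbors in $G_\ell$. For w(x) > 0, call ℓ < L a *growth level* of x if $W_{\ell+1}(x)>2W_\ell(x)$. At its j-th growth level, x *deposits* the amount w(x)/(j(j+1)). Let $I_\ell(X)$ be the total deposited at level ℓ by the points of a set X.

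We construct successively coarser partitions $P_0,\dots,P_L$ of V. Each part X of $P_\ell$ carries a *reserve* $u_\ell(X)\ge0$.

At step ℓ the parts of $P_\ell$ are called *nodes*. They form a graph $H_\ell$, in which two nodes are adjacent if an edge of $G_\ell$ joins them. Let B(X,r) be the set of nodes at most r edges from X in $H_\ell$. Weights of sets of nodes are obtained by summation. Put

$$\psi(X)=u_\ell(B(X,2)),$$

and call X *expanding* if $u_\ell(B(X,2m+2))>2^m\psi(X)$. There are three rules for merging nodes.

*Rules 1 and 2.* Give the nodes the weights μ = w in Rule 1, and $\mu=u_\ell$ in Rule 2. Choose R uniformly from {3, 5, …, 2m+1}. Independently, order the nodes by sampling without replacement in proportion to μ, placing nodes of weight zero last. Each node X selects the first node of B(X,R). Nodes making the same selection are merged.

This is a weighted form of the partition of CALINESCU, KARLOFF & RABANI [2]. Our estimate for it follows MENDEL & NAOR [15].

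*Rule 3.* Scan the expanding nodes in nonincreasing order of ψ. If a node is within 4m+4 edges of an earlier *center*, assign it to one such center. Otherwise make it a center and assign it to itself. Let C(Z) be the set of nodes assigned to the center Z.

Next, every node Y independently chooses a *proxy*. With probability ½ the proxy is Y. Otherwise it is drawn from B(Y,1) in proportion to $u_\ell$, or is Y if this set has reserve zero. For each center Z, all nodes whose proxy lies in C(Z) are merged. The resulting part, if nonempty, receives a *bonus* $2^m\psi(Z)$. The other nodes remain single.

**ALGORITHM 3.5.**

1. Let $P_0$ consist of the singletons, and put $u_0=I_0$.
2. For ℓ = 0, …, L−1, do the following.
   - If $G_{\ell+1}=G_\ell$, the step is *quiet*. Let $P_{\ell+1}$ consist of the components of $G_\ell$, and put $u_{\ell+1}=I_{\ell+1}$.
   - Otherwise form $P_{\ell+1}$ by one of the three rules, chosen uniformly. For each new part X put
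   $$u_{\ell+1}(X)=I_{\ell+1}(X)+\tfrac14\Big(\mathrm{bonus}(X)+\sum_{Y\in P_\ell,\ Y\subseteq X}u_\ell(Y)\Big),$$
   where the bonus is zero unless Rule 3 has awarded one.
3. For distinct x and y, let $g(x,y)=t_\ell$, where ℓ is the first level at which they share a part. Put g(x,y) = 0 if there is no such level. Take a segment [0,h(x)] for every x, with x at its end h(x). Glue the segments of x and y along [0,g(x,y)]. Return the resulting tree T.

**THEOREM 3.6.** *Let (V,d) be δ-hyperbolic, let w have total weight one, and let Λ ≥ 4. In time polynomial in the input size, Algorithm 3.5 returns a tree T with at most 2n vertices that dominates V. Every nonempty S ⊆ V with $\min\{D(S)/\delta,\log n\}\le\Lambda$ satisfies*

$$\mathbb E\,D_T(S)\le D(S)+80b=D(S)+O(\delta\log\log\Lambda).$$

The proof is in the Appendix. The constants are absolute and have not been optimized.

**COROLLARY 3.7.** *Suppose that the median problem $(\mathcal F,c)$ can be solved in polynomial time on every tree containing V, and that c can be evaluated in polynomial time. Then on a δ-hyperbolic space (V,d) a randomized polynomial-time algorithm returns $S\in\mathcal F$ such that, for every $S^*\in\mathcal F$,*

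$$\mathbb E[c(S)+D(S)]\le c(S^*)+D(S^*)+O(\delta\log\log\Lambda^*),$$

*where $\Lambda^*=\max\{4,\min\{D(S^*)/\delta,\log n\}\}$. For every 0 < ε ≤ ¼, the last term is at most $\varepsilon D(S^*)+O(\delta\log\log(1/\varepsilon))$.*

PROOF. For each integer Λ from 4 to max{4, ⌈log n⌉}, draw a tree and solve the problem on it. Return the solution that is best in (V,d). The solution S obtained for Λ = ⌈Λ\*⌉ satisfies

$$c(S)+D(S)\le c(S)+D_T(S)\le c(S^*)+D_T(S^*).$$

Theorem 3.6 now gives the first assertion.

The second is immediate if $\Lambda^*\le\varepsilon^{-2}$. Otherwise, for any fixed constant C, we have $C\log\log\Lambda^*\le\sqrt{\Lambda^*}+O(1)\le\varepsilon\Lambda^*+O(1)$, and $\delta\Lambda^*\le D(S^*)$. □

Tamir's algorithm [20] solves the p-median problem on a tree, with arbitrary opening costs, in time O(pn²). Vertices that are not permitted sites can be given a prohibitive cost. The corollary therefore applies to the p-median problem, with or without opening costs.

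## 4. EXAMPLES

### 4.1. The double logarithm is necessary

**THEOREM 4.1.** *For arbitrarily large Λ there are a 2-hyperbolic space, with log n ≤ Λ and diameter at most 2Λ, and a demand w with the following property. For every random dominating tree T, some set S satisfies*

$$\mathbb E\,D_T(S)\ge D(S)+\tfrac16(\log\log\Lambda-1).$$

PROOF. Let k be a large power of two. Put κ = log k, $\nu=2^k$ and Λ = kν+1. Then log log Λ ≤ κ+1.

*The space.* Use $Q=\{0,1\}^k$ as an alphabet, with Hamming distance $\mathrm{ham}$. Two letters at Hamming distance one are *adjacent*. Let V consist of the words of length at most ν, with the empty word as root o. Let w be uniform on the words of length ν.

Put h(o) = 0, and h(x) = κ|x|+1 for x ≠ o. For distinct words define

$$(x|y)=\begin{cases}\kappa j-\log\mathrm{ham}(x_j,y_j)&\text{if they first differ in position } j,\\ \kappa j&\text{if one is a prefix of the other and has length } j,\end{cases}$$

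and put d(x,y) = h(x)+h(y)−2(x|y).

We check (2.2) with δ = 1 for distinct x, y, z. Suppose that x and z first differ in position j. If y has length at least j and shares their first j−1 letters, the triangle inequality in Q gives

$$2^{-(x|z)}\le2^{-(x|y)}+2^{-(y|z)}.$$

For any other y we have (x|y) ≤ κ(j−1) ≤ (x|z). Finally, if x is a prefix of z, then (x|y) ≤ κ|x| = (x|z). This proves (2.2).

For y ≠ o, all products of y with other words are at most h(y)−1, so (2.2) implies d(x,z) ≤ d(x,y)+d(y,z). For y = o this inequality holds because products are nonnegative. Thus d is a metric. If (2.2) holds at one root with constant δ, the space is 2δ-hyperbolic [9, §1.1]. The bounds on n and on the diameter are immediate.

*Claim.* Fix a dominating tree T and a word v of length j−1 < ν. For each a ∈ Q, fix a word $x_a$ of length ν that begins with va. Call an ordered pair (a,z) of adjacent letters *good* if

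$$d_T(x_a,vz)\le d(x_a,vz)+\kappa.$$

Then at most two thirds of the $k2^k$ pairs are good.

To prove this, regard T as a continuum. For each a, take two balls in T with *label* a, centered at $q=x_a$ and at q = va, each of radius h(q)−κj+κ/2. Centers q, q′ with different labels a, a′ satisfy

$$d(q,q')=(h(q)-\kappa j)+(h(q')-\kappa j)+2\log\mathrm{ham}(a,a').$$

By domination, balls that meet have labels within Hamming distance √k. Hence a point of T lies in at most $2(k+1)^{\sqrt k}$ balls. For a good pair (a,z), the balls at $x_a$ and vz do meet.

Delete at most $2^{3k/4+1}$ vertices so that every remaining component contains at most $2^{k/4}$ centers, counted with multiplicity. This is done by repeatedly deleting a lowest vertex whose remaining subtree contains more than that number. Only $o(2^k)$ balls contain a deleted vertex, and they account for $o(k2^k)$ pairs.

Every other ball lies within one component. A set A ⊆ Q spans at most ½|A| log|A| edges of the cube [10]. A component whose balls have label set A therefore accounts for at most |A|k/4 good pairs. Summing over the components gives at most $k2^k/2$ pairs. This proves the claim for large k.

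*A random set S.* Declare the empty word *live*. For each live word v of length less than ν, choose a uniform letter z(v) independently, and put the word vz(v) in S. Declare va *dead* if a is adjacent to z(v), and live otherwise. A word x drawn from w has a dead prefix with probability $1-(1-k2^{-k})^\nu\ge\frac12$.

Suppose that this prefix is va and has length j. Put s = vz(v), so that d(x,s) = h(x)−κj+1. Every other s′ ∈ S is farther from x by at least κ. Indeed, if s′ properly extends v, then |s′| ≥ j+1 and (x|s′) ≤ κj. Otherwise (x|s′) ≤ κ·min{|s′|, j−1}. Thus $d_T(x,s)>d(x,s)+\kappa$ implies $d_T(x,S)\ge d(x,S)+\kappa$.

Conditional on v, the pair (a,z(v)) is a uniform adjacent pair, and the remainder of x is uniform and independent of it. Average the claim over independent uniform choices of the words $x_a$. The error at x is then at least κ with conditional probability at least ⅓. It is never negative.

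Every fixed T therefore has $\mathbb E_S[D_T(S)-D(S)]\ge\kappa/6$. Averaging over T and fixing a suitable S completes the proof. □

The claim remains valid for ν = 1, where $n=2^k+1$. It then shows that every random dominating tree has expected error Ω(log log n) on some pair at distance two. Thus Theorem 3.6 cannot be deduced from a guarantee for individual pairs.

### 4.2. An error proportional to δ is necessary

**EXAMPLE 4.2.** Let V consist of the vertices and edges of a triangle-free graph. Their incidence graph is bipartite and has no cycle shorter than eight. For distinct points put d = 3+f, where f is 0, 2 or 3 according as their distance in the incidence graph is one, two or larger. This is a metric.

It is also 1-hyperbolic. Suppose that, for four distinct points, one sum of f-values exceeds both others by at least three. The two smaller sums are at most three, so each involves an adjacent pair. Call these pairs xz and xz′, and call the fourth point y. The largest sum is f(x,y)+2, so f(x,y) ≥ 2.

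If f(x,y) = 2, then y is adjacent to z and z′, giving a cycle of length four. If f(x,y) = 3, then y is joined to each of z and z′ by a path of at most two edges that avoids x. This gives a cycle of length at most six. Both are impossible.

Place a client at each edge of the original graph, and a site of cost one and range three at each vertex. A cover with any slack below three is a vertex cover. Minimum vertex cover is NP-hard on triangle-free graphs [18]. Unless P = NP, no polynomial-time algorithm can therefore replace 4δ in Theorem 3.3 by cδ with c < 3. □

**EXAMPLE 4.3.** Take the standard metric of a maximum coverage instance. Elements are clients of equal demand, and sets are sites. An element is at distance one from the sets containing it and at distance three from the other sets. All other distinct pairs are at distance two.

This metric is 1-hyperbolic. For two clients and two sites, one sum is 4 and the others lie in {2,4,6}. For a three-to-one split all sums lie in {3,5}, and for four points of one kind they are equal.

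By FEIGE [7], it is NP-hard to distinguish p-median value 1 from value at least 1+2/e−ε. The error in Corollary 3.7 thus cannot be o(δ) for a deterministic polynomial-time algorithm unless P = NP, nor for a randomized one unless NP = RP. □

## 5. INTERPRETATION OF DUAL PROBLEMS

Following TAMIR [19] and Kolen [13], suppose that the clients are asked to finance the facilities. Nonnegative contributions are *acceptable* if no group of clients pays more than the minimum cost of serving that group alone, without slack. On a tree, acceptable contributions can pay for an optimal solution of each of Kolen's three problems.

Charge each client the sum of the variables $y_i$ that Algorithm 3.2 assigns to its rows. Restricting y to the rows of a group gives a dual solution for that group, so these charges are acceptable. By Theorem 3.3, they pay for a solution with slack 4δ.

This property in turn forces hyperbolicity. Consider a connected network, including the points along its edges. Call t *sufficient* if, in every feasible minimum cost covering problem on the network, some acceptable contributions pay for facilities that cover all clients with slack t. Let σ be the infimum of the sufficient values.

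**THEOREM 5.1.** *If δ is the least hyperbolicity constant of the network, then δ/2 ≤ σ ≤ 4δ.*

PROOF. The upper bound has just been shown. Let t be sufficient and let τ > t. Take points x, y, z and a point e on a shortest path from x to y. Put

$$\alpha=d(x,e),\qquad\beta=d(y,e),\qquad R=\max\{d(z,x)-\alpha,\ d(z,y)-\beta\}\ge0.$$

We show that d(z,e) ≤ R+2τ. If α ≤ τ, then d(z,e) ≤ d(z,x)+α ≤ R+2τ. The case β ≤ τ is symmetric.

Otherwise let x′ lie on a shortest path from x to z, at distance min{α−τ, d(x,z)} from x. Define y′ similarly, using y and β. Place clients at e, x′ and y′. Offer three facilities of cost one, at x, y and z, with ranges α, β and R+τ.

These facilities cover {e,x′}, {e,y′} and {x′,y′} respectively. Any two clients therefore contribute at most 1, and all three contribute at most 3/2. So a single facility must cover all three clients with slack t. Since d(x,y′) ≥ α+τ and d(y,x′) ≥ β+τ, it is the facility at z. Hence d(z,e) ≤ R+τ+t. Taking infima, we conclude that

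$$d(z,e)\le\max\{d(z,x)-\alpha,\ d(z,y)-\beta\}+2\sigma.\tag{5.1}$$

Given a fourth point z′, choose e so that d(z,x)−α = d(z,y)−β. Adding the inequalities (5.1) for z and z′ gives

$$d(z,z')+d(x,y)\le\max\{d(z,y)+d(z',x),\ d(z,x)+d(z',y)\}+4\sigma.$$

Thus δ ≤ 2σ. □

## APPENDIX

We prove Theorem 3.6, beginning with four properties of Algorithm 3.5 that do not involve S.

**Property 1.** *Every part of $P_\ell$ is a clique of $G_\ell$. Distinct points whose nodes are at most K edges apart in $H_\ell$ are adjacent in $G_{\ell+1}$.*

The first statement is trivial for ℓ = 0. Assume it for ℓ. Points whose nodes are at most K edges apart are joined in $G_\ell$ by a walk of at most 2K+1 edges. By (2.3) their product is at least $t_\ell-b=t_{\ell+1}$, which is the second statement.

Rules 1 and 2 merge nodes at most 4m+2 edges apart. Rule 3 merges nodes at most 2(4m+5) = K edges apart. In a quiet step, (2.2) shows that the ends of a two-edge path in $G_\ell$ are adjacent in $G_{\ell+1}=G_\ell$, so the components are cliques. The first statement thus holds for ℓ+1.

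**Property 2.** *The algorithm returns, in polynomial time, a dominating tree with at most 2n vertices.*

By Property 1 and (2.1), g(x,y) ≤ (x|y) ≤ min{h(x),h(y)}. The partitions are nested, so g(x,z) ≥ min{g(x,y),g(y,z)}. The gluing therefore produces a tree, in which

$$d_T(x,y)=h(x)+h(y)-2g(x,y)\ge d(x,y).$$

Only the points of V and the branch points are needed as vertices.

Each step that is not quiet adds an edge to $G_\ell$. There are fewer than n² such steps, and they can be located by sorting the products. Within a run of quiet steps the partition changes at most once and no deposits are made, so the run can be processed at once.

**Property 3.** *For every outcome, $\sum_\ell\sum_{X\in P_\ell}u_\ell(X)\le2$.*

Let $U_\ell$ be the total reserve at level ℓ. In Rule 3 the sets B(Z,2m+2) belonging to different centers are disjoint. Centers are expanding, so the bonuses total at most $U_\ell$. Hence $U_{\ell+1}\le I_{\ell+1}(V)+U_\ell/2$. Since $\sum_j1/(j(j+1))=1$, all deposits together total at most one, and the property follows.

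**Property 4.** *In Rule 1 or 2, let X and Y be adjacent nodes with μ(B(X,2)) > 0. Given R, they are merged with probability at least μ(B(X,R−1))/μ(B(X,R+1)).*

This ratio is the probability that the first node of B(X,R+1) lies in B(X,R−1). In that event both X and Y select it.

**THEOREM 5** (the estimate in Theorem 3.6). *If $\min\{D(S)/\delta,\log n\}\le\Lambda$, then $\mathbb E\,D_T(S)\le D(S)+80b$.*

PROOF. We consider only points x with w(x) > 0. For x ∈ S there is no error, and we put $N_x=k_x=0$.

For x ∉ S, let $s_x$ be a nearest point of S. Let $\ell_x\ge1$ be the least ℓ with $t_\ell\le(x|s_x)$. Let $\tau_x$ be the least $\ell\ge\ell_x$ at which the node of x contains a point s ∈ S with $h(s)\le h(s_x)$. Put $\tau_x=L$ if there is no such level.

Call x *active* at the levels $\ell_x\le\ell<\tau_x$, and let $N_x=\tau_x-\ell_x$ be their number. Since $(x|s_x)<t_{\ell_x}+b$, we have

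$$d_T(x,S)\le h(x)+h(s_x)-2t_{\tau_x}\le d(x,S)+2b(N_x+1).\tag{A.1}$$

The first inequality also holds when $\tau_x=L$, because $t_L=0$. It remains to bound the average of $N_x$.

*Funded clients.* Let $e_x$ be the first growth level of x that is at least $\ell_x$, or ∞ if there is none. Call x *funded* at the levels $e_x\le\ell<\tau_x$. If $e_x$ is the $j_x$-th growth level of x, then

$$j_x\le J_x:=\min\{d(x,S)/\delta+3,\ \log(1/w(x))\}.\tag{A.2}$$

The second bound holds because $W_\ell(x)$ stays between w(x) and 1. For the first, consider a growth level $\ell<\ell_x$. The point x has a neighbor in $G_{\ell+1}$, so $t_\ell\le h(x)+b$. Also $t_\ell>(x|s_x)\ge h(x)-d(x,S)$. There are at most d(x,S)/b+2 such levels.

Define $J_x$ by the same formula for x ∈ S. The entropy of w is at most log n, so $\sum_xw(x)J_x\le\Lambda+3$. By concavity,

$$\sum_xw(x)\log(1+J_x)\le\log(4+\Lambda)\le m/36.\tag{A.3}$$

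*Poor nodes.* Consider a step that is not quiet. For a node X, let a(X) be the least height of a point of S in the nodes of B(X,1), or ∞ if there is no such point. For X ∈ C(Z) put

$$Q(X)=\{X'\in C(Z):a(X')\le a(X)\}.$$

Call X *poor* if $u_\ell(Q(X))<\psi(Z)$. If X is a poor node of C(Z) with the largest value of a, then Q(X) contains all poor nodes of C(Z). Consequently

$$\text{the poor nodes of }C(Z)\text{ have total reserve at most }\psi(Z).\tag{A.4}$$

A poor node is *promoted* if Rule 3 is used and the node is its own proxy. It then belongs to the part that receives the bonus of its center.

For x funded at level ℓ, let $k_x(\ell)$ count the steps i with $e_x\le i<\ell$ in which its node was promoted. Put $k_x=k_x(\tau_x-1)$ if $e_x<\tau_x$, and $k_x=0$ otherwise.

*Promotions are rare.* Suppose that $e_x<\tau_x$. By (A.2), the term of x in Lemma 6 below, taken at level $\tau_x-1$, is at least

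$$w(x)\,2^{mk_x}\,4^{-N_x}(1+J_x)^{-2}.$$

By that lemma and Property 3, these expressions sum to at most 2. For every other x the same expression is at most w(x). The sum over all x is therefore at most 3.

Take logarithms and use concavity and (A.3). For every outcome we obtain

$$m\sum_xw(x)k_x\le2\sum_xw(x)N_x+2+m/18.\tag{A.5}$$

*Long waits require promotions.* Call step ℓ *successful* for x if x is active at level ℓ and either $\tau_x=\ell+1$, or x is funded at level ℓ and its node is promoted. There are at most $1+k_x$ successful steps.

Whether x is active at level ℓ is known before step ℓ. By Lemma 7 below, the step is then successful with conditional probability at least 1/18. Summing over ℓ gives

$$\mathbb EN_x\le18(1+\mathbb Ek_x).$$

Put $N=\sum_xw(x)\,\mathbb EN_x$. Using (A.5) and m ≥ 72, we find

$$N\le18+\frac{36N+36}{m}+1\le\frac{N+39}{2}.$$

Thus N ≤ 39, and (A.1) gives the theorem. □

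**LEMMA 6.** *For every outcome, every level ℓ and every $X\in P_\ell$,*

$$\sum_{x\in X\text{ funded at }\ell}\ \frac{w(x)}{j_x(j_x+1)}\;2^{mk_x(\ell)}\,4^{-(\ell-e_x)}\le u_\ell(X).$$

PROOF. No point is funded at level zero. Assume the statement at level ℓ, and let $X\in P_{\ell+1}$. The terms with $e_x=\ell+1$ are deposits made at level ℓ+1, so they sum to at most $I_{\ell+1}(X)$.

All other terms belong to points that were funded at level ℓ. If the step is quiet there are no such terms, since each active x is then merged with its neighbor $s_x$.

Otherwise, the terms from a node Y ⊆ X that is not promoted are divided by four, and they sum to at most $u_\ell(Y)/4$. The terms from promoted nodes are multiplied by $2^m/4$. Such nodes occur only if X is the part formed for some center Z, and they are then poor nodes of C(Z). By (A.4) their terms sum to at most $2^m\psi(Z)/4$, which is a quarter of the bonus of X. Adding these bounds gives at most $u_{\ell+1}(X)$. □

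**LEMMA 7.** *Condition on any history before step ℓ in which x is active at level ℓ. Then the step is successful for x with probability at least 1/18.*

PROOF. Let X and Y be the nodes containing x and $s_x$. They are distinct, and they are adjacent because $(x|s_x)\ge t_\ell$. Merging them makes the step successful. A quiet step always merges them.

In any other step each rule is used with probability ⅓. It suffices to find one rule that succeeds with probability at least 1/6.

*Case 1: x is not funded.* Then ℓ is not a growth level of x. The nodes of B(X,R−1) contain x and all its neighbors in $G_\ell$. By Property 1, the nodes of B(X,R+1) contain only x and neighbors of x in $G_{\ell+1}$. By Property 4, Rule 1 merges X and Y with probability at least $W_\ell(x)/W_{\ell+1}(x)\ge\frac12$.

In the remaining cases x is funded. Lemma 6 then gives $u_\ell(X)>0$, and hence ψ(X) > 0.

*Case 2: X is not expanding.* Apply Property 4 with $\mu=u_\ell$. The product of the ratios over the m values of R telescopes to

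$$\psi(X)\big/u_\ell(B(X,2m+2))\ge2^{-m}.$$

Their arithmetic mean is at least their geometric mean, which is at least ½. So Rule 2 merges X and Y with probability at least ½.

*Case 3: X is expanding and poor.* Rule 3 promotes X with probability at least ½.

*Case 4: X is expanding and not poor.* Let Z be the center of X and put Q = Q(X). Then $u_\ell(Q)\ge\psi(Z)\ge\psi(X)>0$.

Let A be the set of nodes containing a point of S of height at most a(X). Since Y ∈ B(X,1), we have $a(X)\le h(s_x)$. Hence merging X with any node of A makes the step successful. Also X ∉ A, because x is active. By the definition of Q, every node of Q lies in B(Y′,1) for some Y′ ∈ A.

If B(Y′,1) contains a node X′ ∈ Q, then B(Y′,1) ⊆ B(X′,2). The order of the scan in Rule 3 then gives

$$u_\ell(B(Y',1))\le\psi(X')\le\psi(Z).$$

The probability that Y′ chooses its proxy in Q is therefore at least

$$\frac{u_\ell(B(Y',1)\cap Q)}{2\psi(Z)}.$$

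Summed over Y′ ∈ A, these probabilities total at least $u_\ell(Q)/(2\psi(Z))\ge\frac12$. The choices are independent. So with probability at least $1-e^{-1/2}>\frac13$, some node of A joins the part formed for Z.

Independently, X is its own proxy with probability at least ½, and it then joins the same part. Rule 3 thus succeeds with probability at least 1/6. □

## REFERENCES

[1] BRIDSON, M.R. & A. HAEFLIGER (1999) *Metric Spaces of Non-Positive Curvature* (Springer, Berlin). General background on hyperbolic spaces.

[2] CALINESCU, G., H. KARLOFF & Y. RABANI (2004) Approximation algorithms for the 0-extension problem. *SIAM J. Comput. 34*, 358–372.

[3] CHATTERJEE, S. & L. SLOMAN (2021) Average Gromov hyperbolicity and the Parisi ansatz. *Adv. Math. 376*, 107417.

[4] CHEPOI, V. & B. ESTELLON (2007) Packing and covering δ-hyperbolic spaces by balls. *Proc. APPROX-RANDOM*, LNCS 4627, 59–73.

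[5] EDWARDS, K., W.S. KENNEDY & I. SANIEE (2016) Fast approximation algorithms for p-centres in large δ-hyperbolic graphs. arXiv:1604.07359.

[6] FAKCHAROENPHOL, J., S. RAO & K. TALWAR (2004) A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. System Sci. 69*, 485–497.

[7] FEIGE, U. (1998) A threshold of ln n for approximating set cover. *J. ACM 45*, 634–652.

[8] GARTLAND, C. (2024) Hyperbolic metric spaces and stochastic embeddings. arXiv:2406.10986.

[9] GROMOV, M. (1987) Hyperbolic groups. In *Essays in Group Theory* (Springer, New York), 75–263.

[10] HART, S. (1976) A note on the edges of the n-cube. *Discrete Math. 14*, 157–163.

[11] HOFFMAN, A.J., A.W.J. KOLEN & M. SAKAROVITCH (1985) Totally-balanced and greedy matrices. *SIAM J. Algebraic Discrete Methods 6*, 721–730.

[12] JAIN, K. & V.V. VAZIRANI (2001) Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM 48*, 274–296.

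[13] KOLEN, A.W.J. (1982) Solving covering problems and the uncapacitated plant location problem on trees. Report BW 163/82, Mathematisch Centrum, Amsterdam; *European J. Oper. Res. 12* (1983), 266–278.

[14] KRAUTHGAMER, R. & J.R. LEE (2006) Algorithms on negatively curved spaces. *Proc. 47th FOCS*, 119–132.

[15] MENDEL, M. & A. NAOR (2007) Ramsey partitions and proximity data structures. *J. Eur. Math. Soc. 9*, 253–275.

[16] OPENAI (2026) The approximation threshold for metric k-median. Preprint, github.com/openai/math.

[17] PARK, E. & A. VIGNERON (2024) Embeddings and near-neighbor searching with constant additive error for hyperbolic spaces. arXiv:2402.14604.

[18] POLJAK, S. (1974) A note on stable sets and colorings of graphs. *Comment. Math. Univ. Carolinae 15*, 307–309.

[19] TAMIR, A. (1980) On the core of cost allocation games defined on location problems. Report, Department of Statistics, Tel-Aviv University.

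[20] TAMIR, A. (1996) An O(pn²) algorithm for the p-median and related problems on tree graphs. *Oper. Res. Lett. 19*, 59–64.
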